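\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\probl}[3]{\begin{flushleft}\fbox{\begin{minipage}{0.97\textwidth}
{\sc #1}\\ {\bf Input:} #2\\ {\bf Output:} #3\end{minipage}}\end{flushleft}}
\newcommand{\dist}{\texttt{dist}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\poly}{(n+r)^{O(1)}}
\newcommand{\Div}{\textsc{\dist-Diverse-$(\Pi_1,\ldots,\Pi_r)$}}

\title{On the black-box complexity of diversity problems\\ parameterized by the size of the solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

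\begin{document}
\maketitle

\begin{abstract}
A diversity problem asks for $r$ solutions that are far apart according to a given distance. Baste, Robin and Voge showed that if the problem and the distance are naturally diverse, and partial solutions can be completed, then $r$ diverse solutions of size at most $k$ can be found with a search tree of size $2^{r^2k^2}$. We replace this factor by the $r$-dimensional Delannoy number $D\le(2^{1/r}-1)^{-rk}$ with a randomized algorithm, and by $(1+\varepsilon)^{rk}D$ with a deterministic one. We assume that the ground set and the bound $k$ are given, and in place of completion we only need to find a solution avoiding a given set. We prove unconditionally that $D$ is optimal, up to polynomial factors, for algorithms that use the distance as a black box. When the solutions have a fixed size and the distance is the sum of the Hamming distances, we further reduce the factor to $2^{O(rk)}$. Finally, we answer a question of the same authors: without the fixed size assumption, the problem becomes W[1]-hard for the Hamming, Jaccard and Otsuka--Ochiai distances, even for $r=2$ and polynomial-time completion.
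\end{abstract}

\section{Introduction}

In a \emph{diversity problem}, one looks for $r$ solutions of a combinatorial problem that differ as much as possible from each other. Such a collection offers real alternatives to a user whose preferences are only partly modelled. A recurring goal is to design \emph{meta-algorithms}, which turn an algorithm for one solution into an algorithm for $r$ diverse ones. They are known for the parameters treewidth~\cite{BFJ} and clique-width~\cite{DM}. Here the parameters are $r$ and a bound $k$ on the size of the solutions.

Several meta-algorithms use these parameters. Hanaka, Kobayashi, Kurita and Otachi~\cite{HKKO} apply color-coding to the minimum and the sum of the Hamming distances, assuming that colorful solutions can be found. Kumabe~\cite{Kum} only needs to find a solution of prescribed size that avoids a given set. With the same subroutine, Ashok, Chatterjee, Nandi, Saurabh and Tiwari~\cite{ACNST} obtain a search tree of size $(2rk)^{rk}$ for all the distances that they call consistently diverse.

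Baste, Robin and Voge~\cite{BRV} work under a weaker condition on the distance, called \emph{natural diversity}: exchanging part of one solution for elements that no solution uses must not decrease the distance. Their main theorem solves every naturally diverse problem with a search tree of size $2^{r^2k^2}$, each node of which completes a partial solution and evaluates the distance. This leads to the question of how large the search tree really has to be.

\paragraph{Our results.}
We answer this question up to polynomial factors. The \emph{Delannoy number} $D(k_1,\ldots,k_r)$ counts the lattice paths from the origin to $(k_1,\ldots,k_r)$ with nonzero steps in $\{0,1\}^r$. Suppose that the ground set is given, together with a bound $k_i$ on the size of the $i$-th solution, and let $k_s=\sum_i k_i$.

Theorem~\ref{th:main} solves every naturally diverse problem with $D=D(k_1,\ldots,k_r)$ leaves in total, using randomization. A deterministic version loses a factor $(1+\varepsilon)^{k_s}$ in the running time. Conversely, an algorithm that can only evaluate the distance needs $\Omega(D/k_s)$ evaluations, for all values of $r,k_1,\ldots,k_r$ (Theorem~\ref{th:lower}).

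The table compares the bounds for $k_1=\dots=k_r=k$, leaving out polynomial factors and the cost of the subroutines. Its fourth line is what one gets by computing a representative family~\cite{FLPS} for each solution and trying all the tuples.

\begin{center}
\begin{tabular}{l|c|c|c}
 & any $r$ & $r=2$ & $r=3$\\ \hline
Baste, Robin and Voge~\cite{BRV} & $2^{r^2k^2}$ & $2^{4k^2}$ & $2^{9k^2}$\\
Ashok et al.~\cite{ACNST} & $(2rk)^{rk}$ & $(4k)^{2k}$ & $(6k)^{3k}$\\
Hanaka et al.~\cite{HKKO} & $\e^{rk}\binom{rk}{k}^r$ & $119^k$ & $6178^k$\\
Representative families & $\binom{rk}{k}^r$ & $16^k$ & $308^k$\\
Theorem~\ref{th:main} & $(2^{1/r}-1)^{-rk}$ & $5.83^k$ & $57^k$
\end{tabular}
\end{center}

Our subroutine is weaker than the completion algorithm of~\cite{BRV}, since we forbid elements but never force them. Unlike in~\cite{ACNST,Kum}, the forbidden sets may be large.

The lower bound leaves room for particular distances. For solutions of fixed size, Theorem~\ref{th:load} replaces $D$ by $2^{O(rk)}$ for a class of distances containing the sum of the Hamming distances and the size of the union. For the former, such a bound was known for specific problems like \textsc{Feedback Vertex Set}~\cite{BJM}, while all the bounds in the table are $2^{\Omega(rk\log r)}$. Lastly, it is asked in~\cite{BRV} whether the Hamming, Jaccard and Otsuka--Ochiai distances really require solutions of fixed size. Theorem~\ref{th:fixed} shows that allowing two consecutive sizes already makes the problem W[1]-hard.

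We borrow several tools. The random order in Lemma~\ref{lem:random} comes from the permutation proof~\cite{Kat} of Bollob\'as's set-pair inequality~\cite{Bol}; see~\cite{HF} for versions of this inequality for tuples of disjoint sets. Lemmas~\ref{lem:det} and~\ref{lem:explicit} are standard constructions of representative families~\cite{FLPS,Lov}, and the polynomials used there follow Blokhuis~\cite{Blo}. The new ingredient of the main theorem is the way the search is organized. We follow a tuple of minimum overlap, and we choose each solution so that it only has to avoid the elements that \emph{later} solutions will introduce.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:algo} proves the main theorem and its optimality. Section~\ref{sec:dist} deals with particular distances, Section~\ref{sec:ex} gives applications, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

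\paragraph{Sets.}
We write $[a,b]$ for $\{a,a+1,\ldots,b\}$. Given a tuple of sets $\bS=(S_1,\ldots,S_r)$, the \emph{load} $\ell(u)$ of an element $u$ is the number of indices $i$ with $u\in S_i$. The element is \emph{shared} if $\ell(u)\ge2$.

\paragraph{Properties.}
We use the terminology of~\cite{BRV}. A \emph{property} $\Pi$ is a relation between inputs and finite sets. If it holds for $(I,S)$, we write $(I,S)\vdash\Pi$ and call $S$ a \emph{solution} of $I$. It is a \emph{fixed size property} if any two solutions of the same input have the same size.

\paragraph{Distance functions.}
An \emph{$r$-distance function} maps $r$-tuples of finite sets to real numbers. For two nonempty sets, let
\[
\texttt{Ham}(X,Y)=|X\triangle Y|,\quad
\texttt{Jac}(X,Y)=1-\frac{|X\cap Y|}{|X\cup Y|},\quad
\texttt{Ots}(X,Y)=1-\frac{|X\cap Y|}{\sqrt{|X||Y|}}.
\]
Taking the minimum or the sum over all pairs gives six $r$-distance functions, denoted \texttt{MinHam}, \texttt{SumHam}, and so on. A seventh one, \texttt{disjoint}, is $1$ on tuples of pairwise disjoint sets and $0$ elsewhere. We call these the \emph{classical distances}.

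\paragraph{Natural diversity.}
The following is the definition of~\cite{BRV}, whose sets $X$ and $Y$ are $S_i\setminus S'$ and $S'\setminus S_i$ here.

\begin{definition}\label{def:nat}
A pair $(\Pi,\dist)$ is \emph{naturally diverse} if the following holds for every input $I$, tuple $(S_1,\ldots,S_r)$, index $i$ and set $S'$. If $S_i$ and $S'$ are solutions of $I$, and $S'\setminus S_i$ is disjoint from $S_1\cup\dots\cup S_r$, then replacing $S_i$ by $S'$ does not decrease $\dist(S_1,\ldots,S_r)$.
\end{definition}

A fixed size property and a classical distance always form a naturally diverse pair~\cite[Section~4]{BRV}. The same is true for the consistently diverse distances of~\cite{ACNST}, because a replacement as above with $|S'|=|S_i|$ is a special case of their Definition~1.

\paragraph{Diversity problems.}
We study the following problem.

\probl{\Div}
{An input $I_i$ of $\Pi_i$ for each $i\in[1,r]$, and a threshold $d$.}
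{A tuple $(S_1,\ldots,S_r)$ with $(I_i,S_i)\vdash\Pi_i$ for all $i$ and $\dist(S_1,\ldots,S_r)\ge d$, or \texttt{No} if there is none.}

Let $\cF_i$ be the family of solutions of $I_i$. We assume throughout that the instance comes with a ground set $E$ of size $n\ge2$ containing all the solutions, and with integers $k_i\in[1,n]$ such that the members of $\cF_i$ have size at most $k_i$. For a fixed size property, $k_i$ is the common size. We set $k_s=\sum_ik_i$ and $k_m=\max_ik_i$.

The families $\cF_i$ are accessed through the next problem.

\probl{$\Pi$-avoidance}
{An input $I$ of $\Pi$ and a set $B\subseteq E$.}
{A solution of $I$ disjoint from $B$, or \texttt{No} if there is none.}

To \emph{query} a set $Z\subseteq E$ means to solve this problem with $B=E\setminus Z$, that is, to ask for a solution inside $Z$. The \textsc{$\Pi$-completion} problem of~\cite{BRV} is given sets $A\subseteq B$ and asks for a solution $S$ with $S\cap B=A$. Avoidance is its special case $A=\emptyset$.

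\paragraph{Delannoy numbers.}
Let $\bk=(k_1,\ldots,k_r)$. An \emph{alignment of length $m$} is a tuple $(T_1,\ldots,T_r)$ with $|T_i|=k_i$ for all $i$ and $T_1\cup\dots\cup T_r=[1,m]$. We let $D(\bk)$ be the number of alignments of all lengths. This agrees with the definition by lattice paths: $T_i$ is the set of steps that increase coordinate $i$.

\begin{lemma}\label{lem:D}
$D(\bk)\le(2^{1/r}-1)^{-k_s}\le(r/\ln2)^{k_s}$.
\end{lemma}

\begin{proof}
In this proof we allow entries equal to $0$, and set $D=0$ when an entry is negative. Let $x=2^{1/r}-1\ge(\ln2)/r$. We have $D(\mathbf 0)=1$. For $\bk\ne\mathbf 0$, removing the last step of a path and using induction gives
\[
D(\bk)=\sum_{\emptyset\ne J\subseteq[1,r]}D(\bk-\mathbf 1_J)\le x^{-k_s}\big((1+x)^r-1\big)=x^{-k_s}.\qedhere
\]
\end{proof}

For equal sizes the base is exact: for fixed $r$, $D(k,\ldots,k)^{1/k}$ tends to $(2^{1/r}-1)^{-r}$ as $k$ grows~\cite{GHOW}.

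\paragraph{Separating families.}
A family $\mathcal W\subseteq2^E$ is \emph{$(p,q)$-separating} if, for all disjoint $N,Y\subseteq E$ with $|N|\le p$ and $|Y|\le q$, some $W\in\mathcal W$ contains $N$ and is disjoint from $Y$. Such families are also called lopsided universal.

\begin{theorem}[\cite{FLPS}]\label{th:sep}
A $(p,q)$-separating family of size at most $\binom{p+q}{p}2^{o(p+q)}\log(n+p+q)$ can be computed deterministically, in time bounded by this quantity times a polynomial in $n+p+q$.
\end{theorem}

The usual statement has $|N|=p$ and $|Y|=q$, and ours follows by adding $p+q$ dummy elements to $E$. We fix a number $\lambda=2^{o(k_s)}\log(n+k_s)$, at least $1$, such that the size bound is at most $\lambda\binom{p+q}{p}$ whenever $p+q\le k_s$.

\section{General algorithm}\label{sec:algo}

We can now state our main theorem.

\begin{theorem}\label{th:main}
Suppose that, for each $i\in[1,r]$, the pair $(\Pi_i,\dist)$ is naturally diverse and \textsc{$\Pi_i$-avoidance} on $I_i$ can be solved in time $F$. Let $\delta$ bound the time needed to evaluate $\dist$ on a tuple of solutions and compare it with $d$, and let $D=D(k_1,\ldots,k_r)$. Given $E$ and $k_1,\ldots,k_r$, the problem \Div{} can be solved by each of the following.
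\begin{enumerate}
\item A randomized algorithm running in time $D\cdot(F+\delta)\cdot\poly$ that evaluates $\dist$ at most $D$ times. Its only possible error is a wrong \texttt{No}, with probability at most $1/\e$.
\item For every fixed $\varepsilon>0$, a deterministic algorithm running in time
\[O\big((1+\varepsilon)^{k_s}\cdot D\cdot(F+\delta)\cdot\poly\big).\]
\item A deterministic algorithm running in time $2^{O(k_s)}\cdot D\cdot(F+\delta)\cdot\poly$ that evaluates $\dist$ at most $D$ times.
\end{enumerate}
\end{theorem}

Let us first explain the idea. The solutions are built one after the other. At step $i$, we branch on the intersection of $S_i$ with the union $R$ of the previous solutions. The remaining $p$ elements of $S_i$ need not be found exactly. By natural diversity, it is enough that they avoid the $q$ elements which the later solutions will add, and a list of $\binom{p+q}{p}$ candidates guarantees this. The product of these binomial coefficients over all steps is a multinomial coefficient. Together with the choices of the intersections, it counts each alignment exactly once.

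One difficulty is that replacing a solution could change the sizes of the later intersections, and hence the values of $p$ and $q$. We first show how to prevent this.

\subsection{Tight tuples and profiles}

A tuple $\bS\in\cF_1\times\dots\times\cF_r$ is \emph{accepted} if $\dist(\bS)\ge d$. Its \emph{overlap} is $\sum_{u\in E}\max(\ell(u)-1,0)$. An accepted tuple is \emph{tight} if its overlap is minimum among all accepted tuples. Every positive instance has a tight tuple.

The \emph{profile} of $\bS$ is the vector $\ba=(a_1,\ldots,a_r)$ with $a_i=|S_i\cap(S_1\cup\dots\cup S_{i-1})|$. A \emph{move} replaces one set $S_i$ by a set $S'\in\cF_i$ that is disjoint from $(S_1\cup\dots\cup S_r)\setminus S_i$. By Definition~\ref{def:nat}, a move does not decrease $\dist$.

\begin{lemma}\label{lem:move}
Suppose that a move replaces $S_i$ by $S'$ in a tight tuple. Then $S'$ contains every shared element of $S_i$, and the new tuple is tight and has the same profile.
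\end{lemma}

\begin{proof}
The new tuple is accepted. The load of each element of $S'\setminus S_i$ goes from $0$ to $1$, the load of each element of $S_i\setminus S'$ drops by one, and the other loads are unchanged. So the overlap decreases by the number of shared elements in $S_i\setminus S'$. By minimality this number is zero, and the new tuple is tight.

Hence both tuples have the same shared elements, and each of these lies in the sets with the same indices. The profile depends only on this information.
\end{proof}

For an integer vector $\ba$ and $i\in[1,r]$, let
\[
p_i=k_i-a_i,\qquad h_i=\sum_{j<i}p_j,\qquad q_i=\sum_{j>i}p_j.
\]
We call $\ba$ \emph{admissible} if $0\le a_i\le\min(k_i,h_i)$ for all $i$. In a tuple with profile $\ba$ and $|S_j|\le k_j$ for all $j$, the set $S_j$ adds at most $p_j$ elements to the union of the previous sets. Thus $|S_1\cup\dots\cup S_{i-1}|\le h_i$, and the profile is admissible. For admissible $\ba$, let
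\[
b_i=\binom{p_i+q_i}{p_i},\qquad b(\ba)=\prod_{i=1}^rb_i,\qquad t(\ba)=\prod_{i=1}^r\binom{h_i}{a_i}.
\]
All the factors in these products are at least $1$.

\begin{lemma}\label{lem:count}
The sum of $b(\ba)\,t(\ba)$ over all admissible vectors $\ba$ equals $D$.
\end{lemma}

\begin{proof}
Every alignment has an admissible profile, so we count the alignments with a given admissible profile $\ba$. They all have length $m=\sum_ip_i$. Such an alignment is determined by the sets $N_i=T_i\setminus\bigcup_{j<i}T_j$ and $A_i=T_i\setminus N_i$.

The tuple $(N_1,\ldots,N_r)$ can be any ordered partition of $[1,m]$ with $|N_i|=p_i$. There are $m!/(p_1!\cdots p_r!)=b(\ba)$ of these. Then each $A_i$ can be any subset of size $a_i$ of $N_1\cup\dots\cup N_{i-1}$, which has size $h_i$. This gives $t(\ba)$ choices.
\end{proof}

\subsection{The branching procedure}

Fix an admissible vector $\ba$. Let $i\in[1,r]$ and $A\subseteq R\subseteq E$ with $|A|=a_i$. A \emph{candidate} for $(i,R,A)$ is a set $S\in\cF_i$ with $S\cap R=A$. Note that $|S\setminus R|\le p_i$ for every candidate. Algorithm~\ref{alg} uses a subroutine \textsc{Cand} that returns a list of candidates.

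\begin{algorithm}[ht]
\caption{$\textsc{Branch}_{\ba}(S_1,\ldots,S_{i-1})$}\label{alg}
\begin{algorithmic}[1]
\If{$i=r+1$}
  \State If $\dist(S_1,\ldots,S_r)\ge d$, output $(S_1,\ldots,S_r)$ and stop the whole search
\Else
  \State $R\gets S_1\cup\dots\cup S_{i-1}$
  \For{each $A\subseteq R$ with $|A|=a_i$}
    \For{each $S\in\textsc{Cand}(i,R,A)$}
      \State $\textsc{Branch}_{\ba}(S_1,\ldots,S_{i-1},S)$
    \EndFor
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

To specify \textsc{Cand}, we call a set $Y\subseteq E\setminus R$ \emph{relevant} for $(i,R,A)$ if
\begin{itemize}
\item[(R1)] $|Y|\le q_i$,
\item[(R2)] $A\cup N\in\cF_i$ for some $N\subseteq E\setminus(R\cup Y)$, and
\item[(R3)] every member of $\cF_i$ disjoint from $(R\setminus A)\cup Y$ contains $A$.
\end{itemize}
The set $N$ in (R2) has size at most $p_i$. A list of candidates \emph{serves} $Y$ if one of its members is disjoint from $Y$. Condition (R3) is the reason why we never need to force elements, since it gives the following fact for every relevant $Y$.
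\begin{itemize}
\item[$(*)$] If $W\subseteq E\setminus(R\cup Y)$, then every member of $\cF_i$ contained in $A\cup W$ is a candidate disjoint from $Y$.
\end{itemize}

We give a randomized and a deterministic implementation of \textsc{Cand}.

\begin{lemma}\label{lem:random}
With $O(\log n)$ queries and polynomial additional time, one can compute a random list of at most one candidate that serves each fixed relevant set with probability at least $1/b_i$.
\end{lemma}

\begin{proof}
Order $E\setminus R$ uniformly at random. By binary search, find the shortest prefix $W$, possibly empty, for which the query $A\cup W$ returns a set $S\in\cF_i$. Return $S$ if it exists and is a candidate, and return the empty list otherwise.

Let $Y$ be relevant and let $N$ be given by (R2). All the elements of $N$ precede all the elements of $Y$ with probability $\binom{|N|+|Y|}{|N|}^{-1}\ge1/b_i$. In this event, some prefix contains $N$ and misses $Y$. Therefore $W$ exists and misses $Y$, and we conclude by $(*)$.
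\end{proof}

\begin{lemma}\label{lem:det}
A list of at most $\lambda b_i$ candidates that serves every relevant set can be computed deterministically in time $\lambda b_iF\cdot\poly$. In additional time $\lambda b_i^3\cdot\poly$, it can be reduced to a list of at most $b_i$ candidates that still serves every relevant set.
\end{lemma}

\begin{proof}
Take the $(p_i,q_i)$-separating family $\mathcal W$ of Theorem~\ref{th:sep}. For each $W\in\mathcal W$, query $A\cup(W\setminus R)$ and keep the answer if it is a candidate. Let $Y$ be relevant and let $N$ be given by (R2). Some $W\in\mathcal W$ contains $N$ and misses $Y$. Its query returns a set, which is a candidate disjoint from $Y$ by $(*)$.

For the reduction, identify $E$ with the nonzero residues $1,\ldots,n$ modulo a prime in $[n+1,2n]$. With a candidate $S$ we associate the monic polynomial of degree $p_i$
\[
f_S(z)=z^{\,p_i-|S\setminus R|}\prod_{u\in S\setminus R}(z-u).
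\]
Let $v(S)$ be the vector of all monomials of total degree at most $q_i$ in the $p_i$ non-leading coefficients of $f_S$. It has $b_i$ entries. By Gaussian elimination, keep a sublist whose vectors form a basis of the span of the vectors of the list. This takes $O(b_i^2)$ field operations per candidate and leaves at most $b_i$ candidates.

Let $Y$ be relevant. For $y\in Y$, the value $f_S(y)$ is an affine function of the non-leading coefficients, and it is zero exactly when $y\in S$. As $|Y|\le q_i$, the product $\prod_{y\in Y}f_S(y)$ is a linear function of $v(S)$, and it is nonzero exactly when $S\cap Y=\emptyset$. This linear function is nonzero on some vector of the list, so it is nonzero on some vector of the basis.
\end{proof}

\subsection{Correctness and running time}

A \emph{run} for $\ba$ is a call of $\textsc{Branch}_{\ba}$ on the empty tuple. By line~2, a run only outputs accepted tuples.

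\begin{lemma}[Correctness]\label{lem:correct}
Let $\ba$ be the profile of a tight tuple. Suppose that, for each $i$, $\textsc{Cand}(i,R,A)$ uses fresh randomness and serves each fixed relevant set with probability at least $\rho_i$. Then a run for $\ba$ outputs a tuple with probability at least $\rho_1\cdots\rho_r$.
\end{lemma}

\begin{proof}
We prove the following by downward induction on $i$: for every tight tuple $\bS$ with profile $\ba$, the call $\textsc{Branch}_{\ba}(S_1,\ldots,S_{i-1})$ outputs a tuple with probability at least $\rho_i\cdots\rho_r$. For $i=r+1$ this holds because $\bS$ is accepted.

For $i\le r$, let $U=S_1\cup\dots\cup S_r$ and
\[
R=S_1\cup\dots\cup S_{i-1},\qquad A=S_i\cap R,\qquad Y=U\setminus(R\cup S_i).
\]
Then $|A|=a_i$ and $U\setminus S_i=(R\setminus A)\cup Y$.

We check that $Y$ is relevant. Each $S_j$ with $j>i$ adds at most $p_j$ elements to the previous sets, which gives (R1). The set $N=S_i\setminus R$ gives (R2). If $S'\in\cF_i$ is disjoint from $(R\setminus A)\cup Y$, then replacing $S_i$ by $S'$ is a move. The elements of $A$ are shared, so $A\subseteq S'$ by Lemma~\ref{lem:move}. This gives (R3).

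Unless a tuple has already been output, the loop of line~5 reaches $A$. With probability at least $\rho_i$, the list of line~6 then contains a candidate $S$ disjoint from $Y$. This candidate is disjoint from $U\setminus S_i$, so replacing $S_i$ by $S$ is a move. By Lemma~\ref{lem:move}, the resulting tuple is tight and has profile $\ba$. The induction hypothesis therefore applies to the call $\textsc{Branch}_{\ba}(S_1,\ldots,S_{i-1},S)$.
\end{proof}

\begin{lemma}[Size of the search tree]\label{lem:size}
Suppose that $\textsc{Cand}(i,R,A)$ always returns at most $L_i$ candidates, where $L_i\ge1$. Then a run for $\ba$ evaluates $\dist$ at most $t(\ba)L_1\cdots L_r$ times, and it calls \textsc{Cand} with index $i$ at most $t(\ba)L_1\cdots L_{i-1}$ times.
\end{lemma}

\begin{proof}
A candidate with index $j$ adds at most $p_j$ elements to $R$, so $|R|\le h_i$ at index $i$. Hence line~5 considers at most $\binom{h_i}{a_i}$ sets, and each leads to at most $L_i$ recursive calls. Multiplying over the indices gives both bounds.
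\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The three algorithms go through all admissible vectors and answer \texttt{No} if no run outputs a tuple. These vectors can be listed with polynomial delay, since the range of $a_i$ is nonempty and depends only on $a_1,\ldots,a_{i-1}$.

\emph{Item 1.} We implement \textsc{Cand} by Lemma~\ref{lem:random} and make $b(\ba)$ independent runs for each $\ba$. On a positive instance, let $\ba$ be the profile of a tight tuple. By Lemma~\ref{lem:correct}, all its runs fail with probability at most $(1-1/b(\ba))^{b(\ba)}\le1/\e$. By Lemma~\ref{lem:size} with $L_i=1$ and Lemma~\ref{lem:count}, there are at most $\sum_{\ba}b(\ba)t(\ba)=D$ evaluations of $\dist$ and at most $rD$ calls of \textsc{Cand}.

\emph{Item 3.} We implement \textsc{Cand} by Lemma~\ref{lem:det}, always reduce the list, and make one run for each $\ba$. This is correct by Lemma~\ref{lem:correct} with $\rho_i=1$. By Lemma~\ref{lem:size} with $L_i=b_i$, a run makes at most $b(\ba)t(\ba)$ evaluations and at most $b(\ba)t(\ba)/b_i$ calls with index $i$. Each such call takes time $\lambda b_i(F+b_i^2)\poly$. We conclude using $b_i\le2^{k_s}$ and Lemma~\ref{lem:count}.

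\emph{Item 2.} We proceed as for Item~3, but reduce a list only when this is cheap. Choose $\eta\in(0,1/2]$ with $2^{H(\eta)}\le(1+\varepsilon)^{1/4}$, where $H$ is the binary entropy. Call $i$ \emph{light} if $k_i\le\eta k_s$, and reduce the lists exactly at the light indices. Correctness is unchanged. For a light index,
\[
b_i\le\binom{k_s}{p_i}\le2^{H(\eta)k_s}\le(1+\varepsilon)^{k_s/4}.
\]
So, light or not, a call with index $i$ takes time at most $\lambda b_i(1+\varepsilon)^{k_s/2}F\cdot\poly$.

Fewer than $1/\eta$ indices are not light, and for them $L_i=\lambda b_i$. Hence a run makes at most $\lambda^{1/\eta}b(\ba)t(\ba)$ evaluations and at most $\lambda^{1/\eta}b(\ba)t(\ba)/b_i$ calls with index $i$. By Lemma~\ref{lem:count}, the total time is
\[
\lambda^{1+1/\eta}(1+\varepsilon)^{k_s/2}\cdot D\cdot(F+\delta)\cdot\poly.
\]
As $\eta$ is a constant, $\lambda^{1+1/\eta}=O\big((1+\varepsilon)^{k_s/2}(n+k_s)\big)$. Since $k_s\le rn$, the bound follows.
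\end{proof}

The tuples examined by the deterministic algorithms do not depend on $\dist$ or on $d$. So, when all the $\cF_i$ are nonempty, Item~3 yields a single list of at most $D$ tuples that contains an optimal tuple for every naturally diverse distance.

\subsection{Optimality}

The algorithms above, like the one of~\cite{BRV}, use the distance as a \emph{black box}: they obtain information on it only by evaluating it. No such algorithm can improve on $D$ by more than a polynomial factor.

\begin{theorem}\label{th:lower}
For all positive integers $r,k_1,\ldots,k_r$, there are fixed size properties $\Pi_1,\ldots,\Pi_r$ with solutions of sizes $k_1,\ldots,k_r$, a ground set of size at most $k_s$, and polynomial-time completion, for which the following holds. Consider a black-box algorithm that solves \Div{} for every $\{0,1\}$-valued distance that is naturally diverse with each $\Pi_i$. If it is deterministic, it makes at least $D/k_s$ evaluations for some distance. If it is randomized with error at most $1/\e$, it makes at least $D/(4k_s)$ evaluations in expectation for some distance.
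\end{theorem}

\begin{proof}
Every alignment has length in $[1,k_s]$, so for some $m$ there are at least $D/k_s$ alignments of length $m$. Let $E=[1,m]$ and $d=1$, and let the solutions of $\Pi_i$ be all the subsets of $E$ of size $k_i$. Completion is trivial.

For an alignment $\bT$ of length $m$, let $\dist_{\bT}$ be $1$ on $\bT$ and $0$ elsewhere. We check Definition~\ref{def:nat}. A replacement could decrease $\dist_{\bT}$ only if it starts from $\bT$. As $\bT$ covers $E$, the new set is then contained in the old one. Both have the same size, so they are equal. Thus $\dist_{\bT}$ is naturally diverse with each $\Pi_i$, and so is the zero distance.

The correct answer is \texttt{No} for the zero distance, but not for $\dist_{\bT}$. With the same random choices, the two executions coincide unless the first one evaluates the distance at $\bT$. Hence, on the zero distance, a deterministic algorithm evaluates every $\bT$, and a randomized one evaluates each $\bT$ with probability at least $1-2/\e>1/4$. Summing over $\bT$ concludes the proof.
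\end{proof}

\section{Particular distances}\label{sec:dist}

\subsection{Distances that depend on the loads}

Theorem~\ref{th:lower} does not apply to algorithms that exploit the form of the distance. We call $\dist$ a \emph{concave load distance} if
\[
\dist(S_1,\ldots,S_r)=\sum_{u\in E}g(\ell(u))
\]
for a given function $g:[0,r]\to\mathbb Z$ such that $g(0)=0$ and $g(j)-g(j-1)$ is nonincreasing in $j$. We assume that the values of $g$ have $\poly$ bits.

The choice $g(j)=j(r-j)$ gives \texttt{SumHam}. The choice $g(j)=\min(j,1)$ gives the size of the union. For fixed size properties the latter also decides \texttt{disjoint}, by taking the threshold $k_s$. If all the $k_i$ equal $k$, then $\texttt{SumOts}=\texttt{SumHam}/(2k)$ is covered as well.

\begin{theorem}\label{th:load}
Let $\Pi_1,\ldots,\Pi_r$ be fixed size properties whose avoidance problems can be solved in time $F$, and let $\dist$ be a concave load distance. Then \Div{} can be solved deterministically in time
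\[
\binom{k_s}{k_m}\big(2^{o(k_s)}F+3.85^{k_s}\big)\poly,
\]
and in particular in time $7.7^{k_s}\cdot F\cdot\poly$.
\end{theorem}

We first replace the families $\cF_i$ by small explicit ones. We then give each element $r$ copies of increasing cost, as is done for spanning trees in~\cite{HKKO}, and look for a cheapest packing with the following result.

\begin{theorem}[\cite{FLPS2}]\label{th:mld}
Let $P$ be a polynomial in $\nu$ variables given by an arithmetic circuit of size $s$ over the positive integers, and let the variables have weights in $[1,M]$. A multilinear monomial of $P$ of degree $K$ and of minimum weight, if there is one, can be found deterministically in time $3.8408^K2^{o(K)}\cdot s\cdot(\nu+\log M)^{O(1)}$.
\end{theorem}

\begin{lemma}\label{lem:explicit}
With at most $\lambda\binom{k_s}{k_m}$ queries for each $i$, one can compute subfamilies $\widehat\cF_i\subseteq\cF_i$ of size at most $\lambda\binom{k_s}{k_m}$ such that every tuple of $\cF_1\times\dots\times\cF_r$ can be turned by moves into a tuple of $\widehat\cF_1\times\dots\times\widehat\cF_r$.
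\end{lemma}

\begin{proof}
Query every member of a $(k_i,k_s-k_i)$-separating family, and let $\widehat\cF_i$ be the set of answers. Either $k_i=k_m$ or $k_i\le\min(k_m,k_s-k_m)$, so $\binom{k_s}{k_i}\le\binom{k_s}{k_m}$.

Given a tuple, treat $i=1,\ldots,r$ in turn. The set $(S_1\cup\dots\cup S_r)\setminus S_i$ has at most $k_s-k_i$ elements, so some queried set misses it and contains $S_i$. That query returned a set, and replacing $S_i$ by this set is a move.
\end{proof}

When $F$ is large, this lemma can also be applied before Theorem~\ref{th:main}, whose queries are then answered by scanning $\widehat\cF_i$.

\begin{proof}[Proof of Theorem~\ref{th:load}]
Since the sizes are fixed, a move removes as many elements as it adds. Each removal decreases $\dist$ by at most $g(1)$, and each addition increases it by exactly $g(1)$. So moves do not decrease $\dist$, and it suffices to maximize it over the families of Lemma~\ref{lem:explicit}. If one of them is empty, we answer \texttt{No}.

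For $u\in E$ and $j\in[1,r]$, introduce a variable $x_{u,j}$ of weight $w_j=1+g(1)-g(j)+g(j-1)$. By concavity, $1=w_1\le\dots\le w_r$. The polynomial
\[
P=\prod_{i=1}^r\ \sum_{S\in\widehat\cF_i}\ \prod_{u\in S}\ \sum_{j=1}^rx_{u,j}
\]
is homogeneous of degree $k_s$ and has a circuit of size $\lambda\binom{k_s}{k_m}\poly$.

A term of its expansion is given by a tuple $\bS$ and an index $j$ for each pair $(i,u)$ with $u\in S_i$. No terms cancel. The term is multilinear exactly when, for each $u$, its $\ell(u)$ indices are distinct. For a given $\bS$, a cheapest such choice uses the indices $1,\ldots,\ell(u)$, and has weight
\[
\sum_{u\in E}\sum_{j=1}^{\ell(u)}w_j=(1+g(1))\,k_s-\dist(\bS).
\]
Hence Theorem~\ref{th:mld} gives the maximum of $\dist$ within the claimed time.

To find an optimal tuple, split a family $\widehat\cF_i$ with more than one member into two halves, and keep a half that preserves the maximum. All the families are singletons after at most $rn$ such steps.
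\end{proof}

\subsection{Necessity of the fixed size assumption}

For the six distances built from \texttt{Ham}, \texttt{Jac} and \texttt{Ots}, natural diversity is proved in~\cite{BRV} only for fixed size properties. We show that no meta-algorithm based on completion can simply drop this assumption. We take $r=2$, where the minimum and the sum coincide.

\begin{theorem}\label{th:fixed}
There is a property $\Pi$ with polynomial-time completion, whose solutions on an input $(G,k)$ all have size $k$ or $k+1$, such that \textsc{\dist-Diverse-$(\Pi,\Pi)$} is W[1]-hard parameterized by $k$, for each $\dist\in\{\texttt{Ham},\texttt{Jac},\texttt{Ots}\}$.

Moreover, if $|V(G)|\ge2k$, a deterministic algorithm that knows $V(G)$ and $k$, and otherwise accesses $G$ only through completion calls and tests of $\Pi$, needs at least $\frac12\binom{|V(G)|}{k}$ of them in the worst case.
\end{theorem}

\begin{proof}
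An input is a graph $G$ and an integer $k\ge2$. Let $E=V(G)\cup\{v_0\}$, where $v_0$ is a new element. The solutions are the sets $Q\cup\{v_0\}$ where $Q\subseteq V(G)$ is either any set of size $k-1$ or a clique of size $k$.

To solve completion on $A\subseteq B$, answer \texttt{No} if $v_0\in B\setminus A$. Otherwise let $Q=A\setminus\{v_0\}$. If $|Q|>k$, answer \texttt{No}. If $|Q|=k$, a completion exists exactly when $Q$ is a clique. If $|Q|<k$, it exists exactly when $V(G)\setminus B$ has at least $k-1-|Q|$ vertices, and we add that many of them to $Q$.

Any two solutions intersect and have size at most $k+1$. So their \texttt{Ham}, \texttt{Jac} and \texttt{Ots} distances are at most $2k$, $1-\frac1{2k+1}$ and $1-\frac1{k+1}$, respectively. In each case, equality holds exactly when the solutions come from two disjoint cliques of size $k$. We take this value as $d$ and $(G,k)$ as both inputs. If $G$ consists of two disjoint copies of a graph $G_0$, the instance is positive exactly when $G_0$ has a clique of size $k$. The first statement follows, as \textsc{Clique} is W[1]-hard~\cite{CFK}.

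For the second statement, each call to the completion algorithm above, and each test of $\Pi$, depends on $G$ only through checking whether one specified $k$-set is a clique. Run the algorithm on the edgeless graph, and suppose that fewer than half of the $k$-sets are checked. By the union bound applied to a uniformly random pair of disjoint $k$-sets, some two disjoint $k$-sets are both unchecked. Turning them into cliques changes none of the answers but makes the instance positive, a contradiction.
\end{proof}

The obstacle disappears if the subroutine can also prescribe the size of the solution, as in~\cite{ACNST,Kum}. One then applies Theorem~\ref{th:main} or Theorem~\ref{th:load} to each vector of sizes.

\section{Application examples}\label{sec:ex}

When solutions are sets of edges, avoidance often amounts to deleting edges. We give two examples.

\subsection{Minimum Steiner Tree}

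An input is a connected graph $G$ with a set $T$ of at least two terminals. The solutions are the edge sets of the smallest trees containing $T$. Let $k$ be their size.

\begin{theorem}\label{th:steiner}
Fix $\varepsilon>0$ and $c>2$. For each classical distance, the problem of finding $r$ minimum Steiner trees with diversity at least $d$ can be solved deterministically in time
\[
\Big(\frac{1+\varepsilon}{2^{1/r}-1}\Big)^{rk}c^k\,(|V(G)|+r)^{O(1)}.
\]
For \texttt{disjoint}, \texttt{SumHam} and \texttt{SumOts}, it can be solved in time $2^{O(rk)}(|V(G)|+r)^{O(1)}$.
\end{theorem}

\begin{proof}
A minimum Steiner tree can be found in time $c^{|T|}|V(G)|^{O(1)}$~\cite{FKM}, and $|T|\le k+1$. One call gives $k$. To avoid a set $B$, we solve the problem in $G-B$, return the tree if it exists and has $k$ edges, and return \texttt{No} otherwise. The property has fixed size, so it is naturally diverse with every classical distance. We apply Theorem~\ref{th:main} with Lemma~\ref{lem:D}, and Theorem~\ref{th:load}.
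\end{proof}

\paragraph{Discussion.}
The corresponding bound in~\cite{BRV} has the factor $2^{r^2k^2}$. The edge contractions used there to solve completion are not needed here.

\subsection{Paths}

\begin{theorem}
Given a graph $G$ and positive integers $r$ and $k$, one can find $r$ paths with $k$ edges each that maximize \texttt{SumHam} on their edge sets, or report that $G$ has no such path, in deterministic time $2^{O(rk)}|V(G)|^{O(1)}$.
\end{theorem}

\begin{proof}
A path with $k$ edges in $G-B$ can be found deterministically in time $2^{O(k)}|V(G)|^{O(1)}$~\cite{AYZ}. We apply Theorem~\ref{th:load}.
\end{proof}

\paragraph{Discussion.}
This removes the logarithmic factor from the exponent of the bounds given for this problem in~\cite{ACNST,HKKO}.

\section{Conclusion}\label{sec:conc}

For naturally diverse problems with a black-box distance, we showed that the cost of passing from one solution to $r$ diverse solutions is the Delannoy number $D(k_1,\ldots,k_r)$, up to polynomial factors. Our deterministic algorithm reaches this bound for the number of evaluations, but its running time has an extra factor $(1+\varepsilon)^{k_s}$. We do not know whether this factor can be made polynomial. It would also be interesting to characterize the distances for which, as for concave load distances, a factor $2^{O(k_s)}$ is enough.

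{\small
\begin{thebibliography}{99}

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4):844--856, 1995.

\bibitem{ACNST} P.~Ashok, S.~Chatterjee, S.~Nandi, S.~Saurabh, and P.~Tiwari. From one solution to many: An oracle-based FPT framework for diverse solutions under generalized diversity measures. arXiv:2608.13033, 2026.

\bibitem{BFJ} J.~Baste, M.~R. Fellows, L.~Jaffke, T.~Masa\v{r}\'ik, M.~de Oliveira Oliveira, G.~Philip, and F.~A. Rosamond. Diversity of solutions: An exploration through the lens of fixed-parameter tractability theory. \emph{Artificial Intelligence}, 303:103644, 2022.

\bibitem{BJM} J.~Baste, L.~Jaffke, T.~Masa\v{r}\'ik, G.~Philip, and G.~Rote. FPT algorithms for diverse collections of hitting sets. \emph{Algorithms}, 12(12):254, 2019.

\bibitem{BRV} J.~Baste, C.~Robin, and M.-E. Voge. On the diversity problems parameterized by the size of the solutions. arXiv:2607.23188, 2026.

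\bibitem{Blo} A.~Blokhuis. Solution of an extremal problem for sets using resultants of polynomials. \emph{Combinatorica}, 10:393--396, 1990.

\bibitem{Bol} B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16:447--452, 1965.

\bibitem{CFK} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DM} K.~Drabik and T.~Masa\v{r}\'ik. Finding diverse solutions parameterized by cliquewidth. arXiv:2405.20931, 2024.

\bibitem{FLPS} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. \emph{J. ACM}, 63(4):29, 2016.

\bibitem{FLPS2} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh. Representative sets of product families. In \emph{ESA}, 2014. arXiv:1402.3909.

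\bibitem{FKM} B.~Fuchs, W.~Kern, D.~M\"olle, S.~Richter, P.~Rossmanith, and X.~Wang. Dynamic programming for minimum Steiner trees. \emph{Theory Comput. Syst.}, 41(3):493--500, 2007.

\bibitem{GHOW} J.~R. Griggs, P.~Hanlon, A.~M. Odlyzko, and M.~S. Waterman. On the number of alignments of $k$ sequences. \emph{Graphs and Combinatorics}, 6:133--146, 1990.

\bibitem{HKKO} T.~Hanaka, Y.~Kobayashi, K.~Kurita, and Y.~Otachi. Finding diverse trees, paths, and more. In \emph{AAAI}, pages 3778--3786, 2021.

\bibitem{HF} G.~Heged\"us and P.~Frankl. Variations on the Bollob\'as set-pair theorem. arXiv:2307.14704, 2023.

\bibitem{Kat} G.~O.~H. Katona. Solution of a problem of A.~Ehrenfeucht and J.~Mycielski. \emph{J. Combin. Theory Ser. A}, 17:265--266, 1974.

\bibitem{Kum} S.~Kumabe. Max-distance sparsification for diversification and clustering. In \emph{ESA}, 2025. arXiv:2411.02845.

\bibitem{Lov} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, pages 45--86. Academic Press, 1977.

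\end{thebibliography}
}

\end{document}
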